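# Universality and Undecidability Results for Predictive Coding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding networks (PCNs) compute their output by gradient descent on an energy with exactly one critical point. A basic question is when this iteration converges. We show that the question has no algorithmic answer, even if the fixed point is stable. For every sigmoid activation, including tanh, and every step size in $(0,1)$, PCNs with one hidden layer and a stable fixed point emulate arbitrary smooth maps to any accuracy. In particular, every structurally stable diffeomorphism of a closed manifold occurs on an attractor of an iterate of such a PCN. For computable activations and step sizes, we then construct a single PCN with rational weights whose convergence from a given initialization is undecidable. The probability that it converges from a Gaussian initialization is a non-computable number. Universality and undecidability also hold for inference with a clamped output.

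## 1. Introduction

Predictive coding networks (PCNs) originate in models of the cortex (Rao & Ballard, 1999) and are studied in machine learning as a local alternative to backpropagation (Whittington & Bogacz, 2017; Song et al., 2020). Unlike a feedforward network, a PCN has an output only if an iteration converges.

Frieder & Lukasiewicz (2022) cast this iteration as a discrete dynamical system. They showed that it has a unique fixed point, namely the feedforward pass, and proved convergence for small weights, small initializations, and step sizes $\gamma\in(0,1)$. They also gave a numerical example of non-convergence, with an unstable fixed point and $\gamma=1.2$, and asked what happens in larger architectures.

Later work describes the equilibria (Millidge et al., 2023), proves Lyapunov stability in continuous time (Mali et al., 2024), and studies the conditioning of the energy (Innocenti et al., 2025). These results leave room for a simple picture of the discrete iteration: there is only one critical point, so a step size that makes it stable should suffice for convergence, and any failure should be easy to describe. We show that this picture is false already with one hidden layer.

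Related phenomena are known in other models. Gradient descent with large steps can be chaotic (Liang & Montúfar, 2025), and it can follow a bounded-tape Turing machine on a loss designed for that purpose (Welper, 2020). Symmetric continuous-time Hopfield networks simulate space-bounded computations (Šíma & Orponen, 2003). The closest result is due to Kilian & Siegelmann (1996), who proved that sigmoidal recurrent networks with unrestricted directed weights are Turing universal. A PCN is much more constrained. Its Jacobian is symmetric everywhere, the form of its energy is prescribed, and to converge it must bring *all* of its nodes to the one fixed point.

The main contributions of this paper are to:

- prove that the prediction stage is dynamically universal, for every step size in $(0,1)$ and in the presence of a stable fixed point (Theorem 3.1);
- deduce that attracting invariant curves and chaotic attractors occur (Corollary 3.2), although a Neimark–Sacker bifurcation of the fixed point cannot (Proposition 2.1);
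- prove that convergence is undecidable for one fixed PCN with rational weights (Theorem 4.1).

Several ingredients have a history. Approximating arbitrary maps by rescaled iterates follows Turaev (2003), and rescaling to quadratic maps is familiar from homoclinic tangencies (Palis & Takens, 1993). Storing numbers in exponentially small amplitudes and reading them by timing is an idea of Kilian & Siegelmann (1996). The use of symmetry to protect invariant subspaces, and of networks of equilibria to realize finite graphs, comes from heteroclinic dynamics (Guckenheimer & Holmes, 1988; Ashwin & Postlethwaite, 2016).

Sections 2 to 5 state the results and explain the mechanisms. The two constructions are carried out in Appendices B and C.

## 2. Dynamical Systems Perspective

We call a smooth function $f:\mathbb R\to\mathbb R$ a *sigmoid* if $f'$ is a positive Schwartz function whose maximum is attained at a single point and is nondegenerate. Examples are tanh, the logistic function, and the error function.

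Consider a PCN with one input node $s$, hidden nodes $v\in\mathbb R^n$, output nodes $w\in\mathbb R^n$, and weights $\theta\in\mathbb R^n$ and $W\in\mathbb R^{n\times n}$. With $b:=\theta f(s)$, its energy and its *PCN map* are

$$
\mathrm F(v,w)=\tfrac12\|v-b\|^2+\tfrac12\|w-Wf(v)\|^2,\qquad \Psi=\mathrm{id}-\gamma\nabla\mathrm F. \tag{1}
$$

The prediction stage iterates $\Psi$ from an initialization, also called a *seed*.

**Proposition 2.1** (Constraints on the dynamics)**.** *For a sigmoid $f$, the only fixed point of $\Psi$ is $(b,Wf(b))$, and the gradient flow of $\mathrm F$ converges to it exponentially from every seed. For any PCN with a $C^2$ activation, the Jacobian of the PCN map has only real eigenvalues.*

*Proof.* The map $e(v,w)=(v-b,\,w-Wf(v))$ is a diffeomorphism, and $De$ and $De^{-1}$ are bounded. Since $\mathrm F=\frac12\|e\|^2$ and $\nabla \mathrm F=De^{\top}e$, we have $\|\nabla \mathrm F\|^2\ge c\,\mathrm F$ for some $c>0$. This gives the first claim. The Jacobian $I-\gamma\nabla^2\mathrm F$ is symmetric, which gives the second. □

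Hence the Neimark–Sacker bifurcation invoked in Theorem 5.2 of Frieder & Lukasiewicz (2022) cannot occur at the fixed point. In their numerical example, the eigenvalues are $1-1.2(9\pm\sqrt{80})$, so the fixed point is a saddle. Invariant curves need a different explanation.

Suppose that $W$ is invertible, and put $m=W^{-1}w$, $A=W^\top W$, and $\kappa=1-\gamma$. Writing $+$ for the next time step, $\Psi$ becomes

$$
\begin{aligned}
v_j^+&=\kappa v_j+\gamma b_j+\gamma f'(v_j)\,c_j, &\qquad c&=Ar,\\
m_j^+&=\kappa m_j+\gamma f(v_j), & r&=m-f(v).
\end{aligned} \tag{2}
$$

We call the pair $(v_j,m_j)$ a *neuron* and $b_j$ its *bias*. Every positive definite $A$ arises in this way.

## 3. Phase Space Analysis and Universality for Prediction

**Theorem 3.1** (Prediction-stage universality)**.** *Let $f$ be a sigmoid, $\gamma\in(0,1)$, and $f(s)\ne0$. Let $g:\mathbb R^d\to\mathbb R^d$ be smooth, and let $H\subseteq K\subset\mathbb R^d$ be compact sets such that the $g$-orbit of every point of $H$ leaves $K$. Let $k\ge1$ and $\varepsilon>0$.*

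*Then there are a PCN (1) with rational weights, an integer $P\ge1$, a Euclidean space $Y$ with closed unit ball $Y_1$, and an affine isomorphism $\chi:\mathbb R^d\times Y\to\mathbb R^{2n}$ such that:*

1. *on $K\times Y_1$, the map $\chi^{-1}\Psi^P\chi$ is $\varepsilon$-close in $C^k$ to $(x,y)\mapsto(g(x),0)$;*
2. *the fixed point of $\Psi$ lies outside $\chi(K\times Y_1)$, and all its eigenvalues lie in $(-1,1)$;*
3. *the PCN converges from every seed in $\chi(H\times Y_1)$.*

These conclusions persist under small changes of the weights, the input, and the step size. The theorem is the case of a trivial symmetry group in Theorem B.1.

The mechanism is as follows. A neuron with a very negative bias can be kicked far into positive saturation. It then decays geometrically and passes through the sensitive range of $f$ once every $p$ steps, where it is kicked again. Near the maximum of $f'$, each landing position depends quadratically on the previous one. The influence of one neuron on another decays with the time between their landings. Neurons that land in cyclic order therefore interact almost entirely in one direction, although $A$ is symmetric. This yields arbitrary polynomial circuits.

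The kicks come from a nearly linear, weakly damped oscillation, which one group of neurons sustains. When the emulated orbit leaves $K$, the circuit switches this group off, and the whole network comes to rest.

**Corollary 3.2** (Attractors beside a stable fixed point)**.** *Let $f$ be a sigmoid, $\gamma\in(0,1)$, and $\psi$ a smooth diffeomorphism of a closed manifold $\mathcal N$. There is a PCN (1) with a stable fixed point such that some iterate $\Psi^P$ has an attracting invariant $C^1$ copy of $\mathcal N$. On it, $\Psi^P$ is conjugate to a diffeomorphism as $C^1$-close to $\psi$ as desired.*

*Proof.* Embed $\mathcal N$ in $\mathbb R^d$, and let $K$ be a closed tubular neighborhood with retraction $\pi$. Apply Theorem 3.1 with $H=\emptyset$ and $g=\psi\circ\pi$ near $K$. Then apply Theorem D.1. □

Taking a circle gives attracting closed invariant curves. If $\psi$ is structurally stable, it is realized exactly, up to topological conjugacy. A hyperbolic automorphism of the torus thus gives an attractor with positive entropy and dense periodic points. So a gradient map with a single fixed point can have many other recurrent points.

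## 4. Undecidability of Convergence

Theorem 3.1 has finite accuracy, whereas an unbounded computation needs unbounded precision. We bridge this gap by tying certain weights, so that $\Psi$ commutes with a finite group. Some coordinates can then become arbitrarily small without being swamped by the approximation error, and their growth rates agree exactly. Appendix C builds a counter machine from these two facts.

**Theorem 4.1** (Undecidability)**.** *Let $f$ be a computable sigmoid and let $\gamma\in(0,1)$ be computable. There is a PCN (1) with rational weights, a rational input, and a stable fixed point for which the set of convergent rational seeds is undecidable.*

*More precisely, for every two-counter machine $\mathcal M$ there are a PCN (1) with rational weights and input and a stable fixed point, and a bounded computable sequence of rational open balls $\mathcal U_0,\mathcal U_1,\dots$, such that:*

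- *if $\mathcal M$ halts from the counters $(n,0)$, the PCN converges from every seed in $\mathcal U_n$;*
- *otherwise, it converges from no seed in $\mathcal U_n$.*

The first statement follows from the second by choosing a machine with an undecidable halting problem (Minsky, 1967). We use standard notions of computable analysis (Weihrauch, 2000).

**Corollary 4.2** (Random seeds)**.** *For this PCN, the probability of convergence from a standard Gaussian seed is not a computable real number.*

*Proof.* The convergent seeds form the basin of the fixed point. This basin is the union of the preimages of one small rational ball, so it is a computably enumerable union of open rational boxes. Suppose that its Gaussian measure were computable. Given $n$, enumerate boxes until the measure still missing is less than that of $\mathcal U_n$. Then $\mathcal M$ halts if and only if one of these boxes meets $\mathcal U_n$. □

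## 5. Training Stage

During training, inference is run with the output clamped to a target. Append to (1) a layer consisting of one node, clamped to a rational target $y^\star$, with all incoming weights equal to $\vartheta$. This adds

$$
\tfrac12\Big(y^\star-\vartheta\sum_j f(w_j)\Big)^2
$$

to the energy. For small rational $\vartheta\ne0$, the inference map is a small perturbation of $\Psi$ with the same permutation symmetries. The conclusions of Theorem B.1 persist under such perturbations, and the compact set $\chi(K\times Y_1)$ still contains no fixed point. Hence Theorems 3.1 and 4.1 also hold for clamped inference with two hidden layers. We make no claim about the weight updates.

## 6. Conclusion

The energy of a PCN is a quadratic function up to a change of coordinates, and its gradient flow always converges. Nevertheless, the iteration that defines the output is dynamically universal, and its convergence is undecidable. Sufficient conditions for convergence can be improved, but no decidable condition can be both necessary and sufficient. One hidden layer is the smallest depth at which this can happen, since without it the PCN map is affine.

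Our networks are very wide, have large weights, and are started away from the feedforward pass. The simulation is exponentially slow and assumes exact arithmetic. The results therefore limit what general theorems can say, and they do not describe typical trained networks. The construction does not cover ReLU, or the step size $\gamma=1$ used for exact backpropagation (Song et al., 2020).

## References

Ashwin, P. and Postlethwaite, C. Designing heteroclinic and excitable networks in phase space using two populations of coupled cells. *Journal of Nonlinear Science*, 26:345–364, 2016.

Bates, P. W., Lu, K., and Zeng, C. Approximately invariant manifolds and global dynamics of spike states. *Inventiones Mathematicae*, 174:355–433, 2008.

Frieder, S. and Lukasiewicz, T. (Non-)convergence results for predictive coding networks. In *ICML*, PMLR 162, pp. 6793–6810, 2022.

Guckenheimer, J. and Holmes, P. Structurally stable heteroclinic cycles. *Mathematical Proceedings of the Cambridge Philosophical Society*, 103:189–192, 1988.

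Hirsch, M. W., Pugh, C. C., and Shub, M. *Invariant Manifolds*. Springer, 1977.

Innocenti, F., Achour, E. M., and Buckley, C. L. μPC: Scaling predictive coding to 100+ layer networks. *arXiv:2505.13124*, 2025.

Kilian, J. and Siegelmann, H. T. The dynamic universality of sigmoidal neural networks. *Information and Computation*, 128:48–56, 1996.

Liang, S. and Montúfar, G. Gradient descent with large step sizes: Chaos and fractal convergence region. *arXiv:2509.25351*, 2025.

Mali, A., Salvatori, T., and Ororbia, A. Tight stability, convergence, and robustness bounds for predictive coding networks. *arXiv:2410.04708*, 2024.

Millidge, B., Song, Y., Salvatori, T., Lukasiewicz, T., and Bogacz, R. A theoretical framework for inference and learning in predictive coding networks. In *ICLR*, 2023.

Minsky, M. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

Palis, J. and Takens, F. *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations*. Cambridge University Press, 1993.

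Rao, R. P. N. and Ballard, D. H. Predictive coding in the visual cortex. *Nature Neuroscience*, 2:79–87, 1999.

Šíma, J. and Orponen, P. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation*, 15:693–733, 2003.

Song, Y., Lukasiewicz, T., Xu, Z., and Bogacz, R. Can the brain do backpropagation? In *NeurIPS*, 2020.

Turaev, D. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. *Nonlinearity*, 16:123–135, 2003.

Weihrauch, K. *Computable Analysis*. Springer, 2000.

Welper, G. Universality of gradient descent neural network training. *arXiv:2007.13664*, 2020.

Whittington, J. C. R. and Bogacz, R. An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. *Neural Computation*, 29:1229–1262, 2017.

# Appendices

## A. Notation and Emulation Terminology

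Fix $g,K,H,k$ as in Theorem 3.1. Fix also a finite group $G$ that acts orthogonally on $\mathbb R^d$, commutes with $g$, and preserves $K$ and $H$. All spaces in Appendices A and B carry orthogonal $G$-actions, and all maps are smooth and equivariant. Derivatives are measured in operator norm. Convergence of maps means convergence with all derivatives on compact sets.

**Definition A.1** (Emulator)**.** A map $\Phi:Z\to Z$ is an *$\varepsilon$-emulator with exit $O$*, where $O\subseteq Z$ is open, if there are $P\ge1$ and an affine isomorphism $\chi:\mathbb R^d\times Y\to Z$, called the *chart*, such that:

- **(E1)** $\chi^{-1}\Phi^P\chi$ is $\varepsilon$-close to $(g,0)$ in $C^k(K\times Y_1)$;
- **(E2)** every orbit starting in $\chi(H\times Y_1)$ enters $O$.

**Lemma A.2** (Three operations)**.**

*(a) Both conditions persist under perturbations that are sufficiently $C^k$-small on a sufficiently large compact set.*

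*(b) If $\Xi=\Phi^P$ satisfies (E1), then so does $(z,y')\mapsto(\Xi(z),h(z))$, for any $h$.*

*(c) Let $\Xi=(\Xi_1,\Xi_2)$ act on $Z\times Y'$, preserve $Z\times\{0\}$, and satisfy (E1) there. Suppose that the normal derivative $N(z)=\partial_{y'}\Xi_2(z,0)$ is $C^k$-small in the chart, or is constant with small spectral radius. Then $\Xi$ satisfies (E1), with a correspondingly small additional error, in every sufficiently thin thickening of the chart. Condition (E2) passes from the subspace to such a thickening.*

*Proof.* For (a), compactness bounds the entrance times in (E2). For (b), rescale $y'$ so that $h$ becomes small. For (c), as $\sigma\to0$,

$$
\big(\Xi_1(z,\sigma y'),\ \sigma^{-1}\Xi_2(z,\sigma y')\big)\longrightarrow\big(\Xi_1(z,0),\ N(z)y'\big).
$$

A constant $N$ of spectral radius less than $\varepsilon'$ has norm at most $\varepsilon'$ for the invariant Euclidean norm $(\sum_{j\ge0}\varepsilon'^{-2j}\|N^jy'\|^2)^{1/2}$. The last claim follows from compactness. □

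Given a distinguished coordinate $x_j$, let $\mathcal C_j(\Theta)$ be the open set on which $x_j<-\Theta$ and every other coordinate has modulus less than $|x_j|/2$.

## B. General Phase Space Analysis and Universality for Prediction

**Theorem B.1** (Equivariant universality)**.** *Theorem 3.1 holds with $\Psi$ and $\chi$ equivariant, where $G$ acts by permuting the nodes within each layer.*

Affine changes of $v$ and $m$ preserve the form of (2) and multiply $A$ by a positive constant. We may therefore assume

$$
f(0)=0,\qquad f'(v)=1-v^2+O(|v|^3),\qquad 0<f'(v)<1\ \text{ for } v\ne0.
$$

Put $f_+:=\lim_{v\to\infty}f(v)>0$.

### B.1. Rings of quadratic maps

A *ring* consists of:

- finite $G$-sets $J_1,\dots,J_L$ with $L\ge3$, called *stages*;
- a $G$-fixed element $\varphi\in J_1$, called the *fuse*;
- an invariant vector $\beta$ and an invariant matrix $U$, where $U_{ji}\ne0$ only if $i$ lies in the stage cyclically preceding that of $j$.

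The *ring map* acts on variables $(x_j,T_j)$ by

$$
x_j^+=\beta_j-x_j^2+\begin{cases}\sum_iU_{ji}T_i,& j\in J_1,\\ \sum_iU_{ji}x_i,& j\notin J_1,\end{cases}\qquad T_j^+=x_j. \tag{3}
$$

**Lemma B.2** (Rings are universal)**.** *For every $\varepsilon>0$, some ring map is an $\varepsilon$-emulator with exit $\mathcal C_\varphi(\Theta)$ for all $\Theta$, in a single chart.*

*Proof.* **Reduction to polynomials.** By compactness, every orbit from $H$ reaches a fixed positive distance from $K$ in bounded time. Choose a smooth invariant $\ell\ge0$ that vanishes near $K$ and equals $5$ from that distance on. Cut off $g$ outside a large ball, so that it maps a closed ball $K^+\supset K$ into its interior. After polynomial approximation on $K^+$ and averaging over $G$, we may assume:

- $g$ and $\ell$ are polynomial, and $g(K^+)\subset\operatorname{int}K^+$;
- $\ell>-1/2$ on $K^+$, and $\ell$ is as $C^k$-small on $K$ as we wish;
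- $\ell>4$ somewhere along every orbit from $H$.

Set $\hat g(x,\zeta,z)=(3z^2-2z^3)\,(g(x),\ell(x),1)$. Every polynomial map is a composition of quadratic maps, and every quadratic polynomial is a linear combination of squares of affine functions. Thus

$$
\hat g=\Lambda_{\rm out}\circ\mathrm{sq}\circ\Lambda_L\circ\dots\circ\mathrm{sq}\circ\Lambda_1,
$$

where the $\Lambda$'s are affine and $\mathrm{sq}$ squares each coordinate. Appending the identity $u=((u+1)^2-(u-1)^2)/4$ makes $\Lambda_{\rm out}$ linear and surjective, and makes $L$ as large as we wish. To make all factors equivariant, run one copy of the circuit on each $G$-translate of the argument, translate the results back, and average. Then $G$ permutes the copies.

**A delay line.** Define a map $\Delta$ on $D=2L+1$ slots $o^0,u^1,o^1,\dots,u^L,o^L$ and one scalar $x_\varphi$. With $(x,\zeta,z):=\Lambda_{\rm out}o^0$, let

$$
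(u^1)^+=\Lambda_1(x,\zeta,z),\quad (u^l)^+=\Lambda_lo^{l-1}\ \ (l\ge2),\quad (o^l)^+=\mathrm{sq}(u^l)\ \ (l\ge1),
$$
$$
(o^0)^+=o^L,\qquad x_\varphi^+=-x_\varphi^2-\zeta.
$$

The iterate $\Delta^D$ acts on each slot separately. The fixed point $0$ of $\hat g$ gives each slot a rest value. The derivative of the slot map at that value is nilpotent, because $\hat g$ has zero derivative at $0$.

Let $Z_0$ be the affine subspace on which $z=1$ and all slots except $o^0$ are at rest. It is $\Delta^D$-invariant, with constant nilpotent normal derivative. Writing $y'$ for the component of $o^0$ in $\ker\Lambda_{\rm out}$, the restriction of $\Delta^D$ to $Z_0$ has the form

$$
(x,\zeta,x_\varphi,y')\longmapsto\big(g(x),\ \ell(x),\ -(x_\varphi^2+\zeta)^{2^{D-1}},\ h(x)\big).
$$

For $x\in K$, $|\zeta|,|x_\varphi|\le1/4$, and large $L$, the two middle entries are $C^k$-small. Lemma A.2(b,c) gives (E1).

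Now leave the fuse aside. The compact set $\{(g(x),\ell(x),h(x)):x\in K^+\}$ in $Z_0$ has arbitrarily small compact neighborhoods that $\Delta^D$ maps into their interiors: take them much thinner in the contracted normal directions than along $Z_0$. A thin chart is mapped into the interior of such a neighborhood.

Consequently, along orbits from the chart, the slots stay bounded and $\zeta>-1$ at all times. This remains true for all nearby maps in which the fuse does not influence the slots. For orbits from $\chi(H\times Y_1)$, we also have $\zeta>3$ at some time. From then on, $x_\varphi<-3$ and $x_\varphi^+\le1-x_\varphi^2$, so $x_\varphi\to-\infty$.

**Realization by a ring.** For each coordinate $u$ of $u^l$, with corresponding coordinate $o$ of $o^l$, put two variables $x_\pm=\pm\sigma u-\sigma^2o$ in stage $l$. Let $o^0$ be the $o$-coordinates of $(T_j)_{j\in J_L}$. If $\Delta$ prescribes the affine update $u^+=E$, set $x_\pm^+=-x_\pm^2\pm\sigma E$. Together with the fuse, this has the form (3), and it reads

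$$
u^+=E+2\sigma^2uo,\qquad o^+=u^2+\sigma^2o^2.
$$

It converges to $\Delta$ as $\sigma\to0$. The remaining $T$-coordinates influence nothing, so Lemma A.2(b) applies to them. They record earlier values of $x$, so $x_\varphi$ eventually dominates them as well. □

### B.2. A weighted network and its limit

Fix a ring, an even number $q\ge2$, and $p:=Lq$. We first study a system of the form (2) in which one neuron has the identity as its activation and $A$ is replaced by a non-symmetric matrix $\Gamma$. Section B.5 removes both changes. The neurons are:

- the *resonator* $0$, with identity activation and bias $0$;
- the *driver* $1$, with period $p_1=2$, which is *visited* at even times;
- a set $J$ of *slow neurons*, with period $p_j=p$.

The set $J$ contains the elements of the ring, stage $l$ being visited at times congruent to $(l-1)q$ modulo $p$. Each of them has $p/2-1$ *idle* companions in $J$, one visited at each other even residue. Let $J_\varphi$ consist of the fuse and its companions. Extend $U$ and $\beta$ by zero. The visits only describe the orbits that we study; the system itself is autonomous.

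Let $\lambda_j:=1/(\gamma\kappa^{p_j-1})$, written $\lambda$ for $j\in J$. For small parameters $\varepsilon_0,\mu>0$, define $c=\Gamma r$ by

$$
\begin{aligned}
c_0&=a_0r_0+\varepsilon_0\Big(\lambda_1r_1+\mu\lambda\sum_{j\in J}r_j\Big),\\
c_1&=\lambda_1r_0+a_1r_1-\mu\sum_{j\in J_\varphi}r_j,\\
c_j&=\lambda r_0-\mathbf 1_{j\in J_\varphi}\,r_1+a_jr_j+\sum_{i\in J}\hat U_{ji}r_i\qquad(j\in J).
\end{aligned} \tag{4}
$$

Here

$$
\hat U=\frac{\lambda(U+U^\top)}{\gamma\kappa^{q-1}},\qquad a_j=\|\hat U\|+1\ \ (j\in J),\qquad a_*=\frac{(1+\kappa)^2}{2\gamma},\qquad a_1=\frac{2\varepsilon_0\lambda_1^2}{a_*},
$$

and $a_0$ will be slightly smaller than $a_*$. We call the $\varepsilon_0$-term of $c_0$ the *load*.

Without the load, the eigenvalues of the resonator solve

$$
(z-\kappa)^2=a_0\gamma(1-z). \tag{5}
$$

For $a_0=a_*$, they are $-1$ and $1-\gamma^2/2$. At $z=-1$, we have $dz/da_0=-4\gamma/((1+\kappa)(3-\kappa))<0$. So lowering $a_0$ moves this eigenvalue into the unit disc.

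**A reference oscillation.** Let $B$ be large. For $j\ne0$, put

$$
\bar v_j:=\frac{\kappa^{p_j}-a_j/\lambda_j}{2B}. \tag{6}
$$

Let $\bar f_j(t)$ equal $f(\bar v_j)$ at visits of $j$ and $f_+$ at other times. Let $\bar m_j$ be the periodic solution of $\bar m_j^+=\kappa\bar m_j+\gamma\bar f_j$, and set $\bar r_j=\bar m_j-\bar f_j$.

Each $\bar r_j$ has mean zero. Because of the idle companions, the sums of $\bar r_j$ over $J$ and over $J_\varphi$ have period two. The reference load is therefore $(-1)^th$, where

$$
h=\frac{\varepsilon_0\lambda_1f_+}{1+\kappa}+O(\mu)+O(1/B).
$$

Set $a_0:=a_*-h/B$. Under the reference load, the resonator then has an exact solution $(\bar v_0(t),\bar m_0(t))$ with $\bar r_0(t)=(-1)^tB$.

For $j\ne0$, the value $\bar c_j$ of $(\Gamma\bar r)_j$ is the same at all visits of $j$, and $\bar c_j=\lambda_jB+O(1)$. Define the biases by

$$
(1-\kappa^{p_j})(b_j-\bar v_j)+f'(\bar v_j)\,\bar c_j/\lambda_j=\beta_j/B. \tag{7}
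$$

Thus $(1-\kappa^{p_j})b_j=-B+O(1)$.

**Rescaled coordinates.** For $j\ne0$, let $\tau\in\{0,\dots,p_j-1\}$ be the time until the next visit of $j$. We use the $p$-periodic affine coordinates

$$
x_j=B\big(b_j+\kappa^\tau(v_j-b_j)-\bar v_j\big)\ \ (j\ne0),\qquad V=B(v_0-\bar v_0),\qquad M_j=B(m_j-\bar m_j).
$$

Put $R_0=M_0-V$. For $j\ne0$, put $R_j=M_j-x_j$ at visits and $R_j=M_j$ otherwise. The *limit system*, in which $a_0=a_*$, is

$$
\begin{aligned}
&V^+=\kappa V+\gamma(\Gamma R)_0,&& M_0^+=\kappa M_0+\gamma V,\\
&x_j^+=\beta_j-x_j^2+\lambda_j^{-1}\big((\Gamma R)_j+a_jx_j\big),&& M_j^+=\kappa M_j+\gamma x_j&&\text{at visits of } j,\\
&x_j^+=x_j,&& M_j^+=\kappa M_j&&\text{otherwise.}
\end{aligned} \tag{8}
$$

Unless stated otherwise, constants may depend on $f,\gamma,\varepsilon_0$, the ring, and $q$, but not on $\mu\le1$ or $B$. A *double step* leads from one even time to the next.

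**Lemma B.3** (Rescaling limit)**.**

*(a) As $B\to\infty$, each step of the weighted network converges in these coordinates to the corresponding step of (8).*

*(b) Let $\delta$ be small and $B$ large. Suppose that at an even time all coordinates have modulus at most $N$, where $1\le N\le\delta B$. After a double step, each visited $x_j$ has become $-(1+O(\delta))x_j^2+O(N)$, and all other coordinates are $O(N)$.*

*Proof.* Between visits, $v_j=b_j+\kappa^{-\tau}(\bar v_j+x_j/B-b_j)$ with $\tau\ge1$. If $|x_j|\le2\delta^2B^2$, this exceeds a positive multiple of $B$. Then $f(v_j)-f_+$ and all its derivatives are smaller than every power of $1/B$. This gives the last line of (8).

At a visit, $v_j=\bar v_j+x_j/B$, and (2) and (7) give exactly

$$
x_j^+=\beta_j+\kappa^{p_j}x_j+\frac{B\bar c_j}{\lambda_j}\big(f'(v_j)-f'(\bar v_j)\big)+\frac{f'(v_j)}{\lambda_j}B(c_j-\bar c_j).
$$

By Taylor's formula, the third term tends to $-x_j^2-2B\bar v_jx_j$. Also $B(f(v_j)-f(\bar v_j))\to x_j$, so $B(r-\bar r)\to R$. Inserting (6) gives the middle line of (8). The resonator is linear, which gives the first line.

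In the range of (b), the same expansions give $B(r-\bar r)=O(N)$, and the third term is $-x_j^2+O(|x_j|^3/B)+O(N)$. The new $x_j$ has modulus at most $2\delta^2B^2$, so the first paragraph applies at the intervening odd time. □

### B.3. Switching off the oscillation

**Lemma B.4** (The fuse switches off the driver)**.** *For every large $\Theta_1$, there is $\Theta_0$, independent of $\mu\in(0,1]$, with the following property. Every orbit of (8) that lies in $\mathcal C_\varphi(\Theta_0)$ at a time divisible by $p$ lies in $\mathcal C_1(\Theta_1)$ at all sufficiently late even times.*

*Proof.* At an even time, call $V$, all $M_j$, and the visited $x_j$ *active*. A double step:

- leaves the unvisited $x_j$ unchanged;
- replaces each visited $x_j$ by $-x_j^2$ plus an affine function of the active coordinates;
- replaces $V$ and the $M_j$ by linear functions of the active coordinates.

All coefficients are bounded. Hence $\mathcal C_1(\Theta_1)$ is forward invariant under double steps. Suppose that the orbit never enters it, and let $N$ denote the maximum norm of the current state.

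Assume for a moment that $N$ is large and $|x_1|\ge N^{2/3}$. After one double step, the driver coordinate is $-(1+o(1))x_1^2$. The other active coordinates are $O(N)$, because a slow neuron is not visited at two consecutive even times. After a second double step, the driver coordinate is $-(1+o(1))x_1^4$ and all others are $O(N^2)$. This point lies in $\mathcal C_1(\Theta_1)$. Therefore

$$
|x_1|\le N^{2/3}+O(1)\quad\text{at all even times.} \tag{9}
$$

Consider a round of $p$ steps that starts with $x_\varphi=-S$, where $S$ is large, and with all other coordinates of modulus at most $\omega S$, where $\omega\le1/2$. Let $N_*$ be the largest norm at even times of this round, including its end. Each slow neuron is visited once in the round, with its initial value of $x_j$. By (9), the active coordinates used in the round are $O(S+N_*^{2/3})$. Thus $N_*\le S^2+O(S+N_*^{2/3})$, and so $N_*\le2S^2$. The next round starts with

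$$
S^+=S^2+O(S^{4/3}),\qquad \omega^+\le\omega^2+O(S^{-2/3}).
$$

For large $\Theta_0$, it follows that $S\to\infty$ and $\omega\to0$.

The fuse is visited at the start of each round, where $R_\varphi=S+O(\omega S)$. In a late round, (4) and (8) therefore give

$$
x_1^+=-x_1^2-\mu S/\lambda_1+O(\omega S)\le-\mu S/(2\lambda_1).
$$

At the next even time, the other active coordinates are $O(S)$. A further double step yields $|x_1|\ge\mu^2S^2/(8\lambda_1^2)$. As $N\le2S^2$, this contradicts (9). □

**Lemma B.5** (Convergence to the fixed point)**.** *There is $\Theta_1$ such that the following holds for all small $\mu>0$ and every bounded set $O\subset\mathcal C_1(\Theta_1)$. For large $B$, the weighted network has a linearly stable fixed point, which attracts every orbit that lies in $O$ at an even time.*

*Proof.* Fix a small $\delta$. By Lemma B.3(b), the orbit stays in $\mathcal C_1(\Theta_1)$ and $|x_1|$ at least doubles in each double step, until $|x_1|>\delta B$ for the first time. At that time, $v_1\le-\delta/2$, and the resonator is within $O(1)$ of its reference oscillation in the original variables. Since $f$ is bounded, all $m_j$ and $r_j$ with $j\ne0$ are $O(1)$ at all times.

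During the next two steps, $c_1=(-1)^t\lambda_1B+O(1)$. The forcing at the odd time is negative, so after these steps the new value of $v_1$ is at most

$$
\kappa^2v_1+(1-\kappa^2)b_1+f'(v_1)B+O(1)\le-\delta'B.
$$

Here $\delta'\in(0,1/2)$ is a constant, which exists because $\sup_{v\le-\delta/2}f'(v)<1$.

For small $\mu$, the number $h$ is bounded away from zero. By (5), the $t$-th power of the resonator's matrix has norm at most $C(1-c'/B)^t$, with constants $C,c'>0$. The load is bounded, so all variables remain $O(B)$. Moreover,

$$
\limsup_t|r_0|\le C'B\,\limsup_t|\text{load}|.
$$

On $v_1\le-\delta'B$, the term $f'(v_1)c_1$ is smaller than every power of $1/B$. Hence $v_1$ stays in this region, and $\limsup_t|r_1|=o(1)$ as $B\to\infty$. The load is thus eventually $O(\mu)+o(1)$. For small $\mu$ and large $B$, we obtain $\limsup_t|c_j|\le B/4$ for all $j\ne0$. Since $f'\le1$ and $b_j\le-B+O(1)$, eventually $v_j\le-B/2$ for all $j\ne0$.

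Consider the convex region on which these inequalities hold and all variables are $O(B)$. It contains the fixed point given by $v_0=m_0=0$ and $(v_j,m_j)=(b_j,f(b_j))$. On this region, the Jacobian differs by $O(B^{-2})$ from a constant block triangular matrix $\mathcal L$, whose diagonal blocks are the resonator's matrix and $\kappa I$. We have $\|\mathcal L^t\|\le C''(1-c'/B)^t$. In the norm $\sup_t(1-c'/B)^{-t}\|\mathcal L^t\cdot\|$, the map therefore contracts distances on the region. □

### B.4. The limit system is an emulator

**Choice of $\varepsilon_0$.** For $\mu=0$, the variables $(V,M_0,x_1,M_1)$ of (8) form a closed system with fixed point $0$. If also $\varepsilon_0=0$, its double-step linearization is block triangular, with eigenvalues $1$, $(1-\gamma^2/2)^2$, $0$, and $\kappa^2$.

The eigenvalue $1$ belongs to the solution $R_0=(-1)^t$, $x_1=1$. Along it, $M_1$ equals $\kappa/(1+\kappa)$ at even times and $1/(1+\kappa)$ at odd times, so

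$$
R_1=-R_0/(1+\kappa).
$$

The left eigenvector involves only the resonator. To first order in $\varepsilon_0$, the eigenvalue therefore moves as if $a_0$ were lowered by $\varepsilon_0\lambda_1/(1+\kappa)$. By (5), it moves into the unit disc. Fix $\varepsilon_0>0$, depending only on $\gamma$, such that this fixed point is linearly stable and $a_1/\lambda_1<1$.

**Lemma B.6** (Emulation in the limit)**.** *Given $\varepsilon>0$, there is a ring with the following property. For all large $q$, all large $\Theta_1$, and all sufficiently small $\mu>0$, the $p$-step map of (8) is an $\varepsilon$-emulator with exit $\mathcal C_1(\Theta_1)$. Once $q$ is fixed, one can also make $x_1$ arbitrarily $C^k$-small, as a function on $K\times Y_1$, throughout the iterate used in (E1).*

*Proof.* Take the ring from Lemma B.2, with a much smaller error, and first let $\mu=0$. The subspace on which the coordinates of the resonator, the driver, and the idle neurons vanish is invariant.

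For a ring neuron, write $M_j=\gamma\kappa^{\tau'-1}T_j$, where $\tau'\in\{1,\dots,p\}$ is the time since its last visit. At a visit of $j$, the preceding stage was last visited $q$ steps ago and the following stage $(L-1)q$ steps ago. On the subspace, (8) thus reads

$$
x_j^+=\beta_j-x_j^2+\sum_i\big(U_{ji}+\kappa^{(L-2)q}U_{ij}\big)T_i+O(\kappa^{p-q})\,T_j,\qquad T_j^+=x_j+\kappa^pT_j,
$$

with a constant independent of $q$. As $q\to\infty$, the $p$-step map converges to (3).

The coefficients are bounded uniformly in $q$. So there is a threshold $\Theta_*$, independent of $q$, such that $\mathcal C_\varphi(\Theta_*)$ is invariant under the $p$-step map and $x_\varphi\to-\infty$ in it. By Lemma A.2(a), for large $q$ the restricted map is an emulator with exit $\mathcal C_\varphi(\Theta)$ for every $\Theta$. Since $|M_j|\le|T_j|$, this also holds in the coordinates $(x,M)$.

The normal derivative is constant and block triangular. The resonator–driver block is the $(p/2)$-th power of a fixed stable matrix. Each idle block has the form $\begin{pmatrix}0&O(\kappa^{p-q})\\1&\kappa^p\end{pmatrix}$. The spectral radius thus tends to $0$ as $q\to\infty$, and Lemma A.2(c) applies. A thin chart also makes $x_1$ small.

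Finally, take $\Theta_0$ from Lemma B.4. By Lemma A.2(a), all these properties persist, with exit $\mathcal C_\varphi(\Theta_0)$, for small $\mu>0$. Lemma B.4 changes the exit to $\mathcal C_1(\Theta_1)$. □

### B.5. Proof of Theorem B.1

Choose, in this order, the ring, $q$, the threshold $\Theta_1$, a small $\mu=1/n_1$ with $n_1\in\mathbb N$, and $B$. By compactness, the exit in Lemma B.6 may be replaced by a bounded open subset. Lemmas B.3(a), B.5, and B.6 then give the three conclusions of Theorem 3.1 for the weighted network, with arbitrarily small error. The fixed point lies outside the chart, because $v_1\approx0$ on the chart while $b_1\le-B+O(1)$.

These conclusions are open conditions. For the third, recall that a compact subset of the basin of a linearly stable fixed point remains in the basin under $C^1$-small perturbations.

**Symmetrizing the couplings.** Put $\nu_0=1/\varepsilon_0$, $\nu_1=1$, and $\nu_j=\mu$ for $j\in J$. By (4), the matrix $\operatorname{diag}(\nu)\Gamma$ is symmetric. Its block for the neurons $0$ and $1$ has positive diagonal and determinant $(2a_0/a_*-1)\lambda_1^2>0$. The Schur complement is at least $(\mu-O(\mu^2))I$. So the matrix is positive definite for small $\mu$.

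Replace the driver by $n_1$ copies. Replace the resonator by $n_0$ neurons with activation $f$ and bias $0$, and put $\varrho=\sqrt{\varepsilon_0n_0/n_1}$. Let $\Pi r$ consist of $\varrho$ times the mean of $r$ over the resonator copies, the mean over the driver copies, and the $r_j$ for $j\in J$. Define

$$
A:=n_1\,\Pi^\top\operatorname{diag}(\nu)\,\Gamma\,\Pi\ \succeq\ 0.
$$

In (2), a resonator copy now receives $(\Gamma\Pi r)_0/\varrho$, a driver copy receives $(\Gamma\Pi r)_1$, and a slow neuron receives $(\Gamma\Pi r)_j$.

The subspace on which all copies of each neuron agree is invariant. On it, multiply the resonator variables by $\varrho$. We recover the weighted network, except that the identity activation is replaced by $\varrho f(\cdot/\varrho)$. This converges to the identity as $n_0\to\infty$.

**Differences between copies.** The map $\Pi$ annihilates differences. So, to first order, a difference $(\Delta v,\Delta m)$ between copies evolves by

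$$
\Delta v^+=\big(\kappa+\gamma f''(v)c\big)\Delta v,\qquad \Delta m^+=\kappa\,\Delta m+\gamma f'(v)\,\Delta v.
$$

For the resonator, the one-step matrix converges as $n_0\to\infty$. For the driver, the double-step matrix converges as $B\to\infty$, by (6). The respective limits are

$$
\begin{pmatrix}\kappa&0\\ \gamma&\kappa\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}a_1/\lambda_1-2x_1&0\\ \kappa\gamma&\kappa^2\end{pmatrix}.
$$

For $x_1=0$, both are stable and depend only on $\gamma$. The iterate in (E1) comprises $P\ge p$ steps. We may therefore assume that $q$ was chosen so large, and then $x_1$ so small in Lemma B.6, that the normal derivative of $\Psi^P$ is $C^k$-small. Lemma A.2(c) gives (E1) in the full space.

At the fixed point, $c=0$, so all additional eigenvalues equal $\kappa$. The fixed point is thus linearly stable. Its basin is open and contains $\chi(H\times Y_1)$ for a thin chart.

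**Rational weights.** Undo the normalization of $f$, and add a small positive multiple of $I$ to $A$. Both $A^{1/2}$ and $b$ are invariant under the permutation action of $G$, and invariance is a system of rational linear equations. So we can choose an invariant, rational, invertible $W$ close to $A^{1/2}$, and an invariant rational $\theta$ with $\theta f(s)$ close to $b$. Openness and the linear change of variables $w=Wm$ complete the proof. □

## C. Simulation of Counter Machines

The notation of this appendix is independent of Appendix B. Fix a two-counter machine $\mathcal M$ and an input $n$.

### C.1. An automaton driven by races

We use three registers $i\in\mathbb Z_3$ with integer *levels*. Counter $i\in\{1,2\}$ is the level of register $0$ minus the level of register $i$.

A finite controller visits the registers cyclically. In step $j$, it is in a state $s_j$ and visits register $j\bmod3$, whose level we call $e_j$. It adds $o(s_j)\in\{0,1\}$ to this level, so $e_{j+3}=e_j+o(s_j)$. It receives the bit

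$$
\iota_j=\mathbf 1\big[e_j\ge\max(e_{j-1},e_{j-2},e_{j-3})\big]
$$

and then halts or moves to $s_{j+1}=\mathrm{next}(s_j,\iota_j)$. Initially, $(e_0,e_1,e_2)=(e_{-3},e_{-2},e_{-1})=(n,0,n)$.

Such a controller can simulate $\mathcal M$. To increment counter $i$, it raises the levels of the two other registers. To decrement it, it raises the level of register $i$. To test it, it makes two rounds without changes. In the second round, the bit received at register $i$ is $1$ exactly if counter $i$ is zero.

We implement the controller with a finite set $I$ of *indices*:

- a *pair* $(i,+),(i,-)$ for each register $i$;
- two *memory indices* $(s,0),(s,1)$ for each controller state $s$;
- one further index $*$.

Each index $a$ has a *depth*, which changes with velocity $\rho(q,a)$ in automaton state $q$ and stops at zero. Each state *watches* some indices. When a watched index $a$ reaches depth zero, the state changes to its successor $q\cdot a$. With $\eta=10^{-3}$, the states are as follows.

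| State | Watched | Successor | Velocities of pair $i$ | Velocities of memory | Velocity of $*$ |
|---|---|---|---|---|---|
| Raise$(i,s)$ | both $(i,\sigma)$ | Flip$(i,\sigma,o(s))$ | $-1$ | $(s,0)$: $-1$; $(s,1)$: $\frac14$; others: $\frac12$ | $1$ |
| Flip$(i,\sigma,o)$ | $(i,-\sigma)$ | Read$(i)$ | $(i,-\sigma)$: $-1$; $(i,\sigma)$: $2\cdot100^{o}$ | $(\cdot,0)$: $8\eta$; $(\cdot,1)$: $4\eta$ | $1$ |
| Read$(i)$ | all $(s,\iota)$ | Reset$(i,\mathrm{next}(s,\iota))$, or Halt | $\eta$ | $-1$ | $-1$ |
| Reset$(i,s)$ | $*$ | Raise$(i+1,s)$ | $\eta$ | $-1$ | $-1$ |

Pairs other than $i$ have velocity $\eta$. The state Halt watches nothing and has all velocities zero.

A level will be stored in the logarithm of the *gap* of a pair, that is, of the absolute difference of its two depths. It is essential that Flip does not depend on the controller state. This makes all flips with the same $o$ equivalent under symmetry.

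### C.2. A smooth equivariant map

Choose smooth nondecreasing functions as follows:

- $\mathrm{st}$ is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$;
- $\mathrm{on}$ is $0$ on $(-\infty,\frac34]$ and $1$ on $[\frac78,\infty)$;
- $\mathrm{sat}$ is odd, equals $t$ on $[0,0.9]$, equals $1$ on $[1.1,\infty)$, and is at most $t$ for $t\ge0$.

Let $Q$ be the set of states. Define $g$ on $(\xi,\delta,\zeta)\in\mathbb R^Q\times\mathbb R^I\times\mathbb R=\mathbb R^d$ by

$$
\begin{aligned}
\xi_q^+&=\mathrm{st}\Big(\xi_q+\sum_{p\cdot a=q}\mathrm{on}(\xi_p)\,\mathrm{on}(|\delta_a|)-2\sum_{q'\text{ successor of }q}\mathrm{on}(\xi_{q'})\Big),\\
\delta_a^+&=\mathrm{sat}\Big(\delta_a\exp\Big(-\sum_q\mathrm{on}(\xi_q)\,\rho(q,a)\Big)\Big),\\
\zeta^+&=10\,\mathrm{on}(\xi_{\rm Halt}).
\end{aligned}
$$

The depth of $a$ is $-\log|\delta_a|$. Let $K=[-2,2]^d$ and $H=K\cap\{\xi_{\rm Halt}\ge3/4\}$. Orbits from $H$ leave $K$ within two steps.

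Let $G$ be generated by the sign changes $R_a$ of the $\delta_a$, the swaps $\tau_i$ of $(i,+)$ and $(i,-)$, and the cyclic shift of the registers. The swaps and the shift also permute the states. Then $G$ acts by signed permutations and commutes with $g$.

Let $\Phi$ be any equivariant map that is $\varepsilon$-close to $(g,0)$ in $C^2(K\times Y_1)$, with $\varepsilon$ small. All constants below depend only on $g$. Write $\pi_a=(1-R_a)/2$. We call $z=(\xi,\delta,\zeta,y)\in K\times Y_1$ *admissible* if $\delta_a\ne0$ and $\|\pi_ay\|\le|\delta_a|$ for all $a$.

**Lemma C.1** (Errors are relative)**.**

*(a) If $z$ is admissible and $\Phi(z)\in K\times Y_1$, then $\Phi(z)$ is admissible, and its coordinate $\delta_a$ equals that prescribed by $g$ up to a factor $1+O(\varepsilon)$.*

*(b) There are matrices $M_a(z)$, Lipschitz in $z$, with $\pi_a\Phi(z)=M_a(z)\pi_az$. Let $(z_t)$ and $(\bar z_t)$ be finite sequences in $K\times Y_1$. Apply the products of the $M_a(z_t)$ and of the $M_a(\bar z_t)$ to any two nonzero vectors in the cone $\|\pi_ay\|\le|\delta_a|$. The resulting changes of $\log|\delta_a|$ differ by $O(1+\sum_t\|z_t-\bar z_t\|)$.*

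*Proof.* Equivariance gives $\pi_a\Phi(z)=(\Phi(z)-\Phi(R_az))/2$. So we can take $M_a(z)$ to be the average of $\pi_aD\Phi$ over the segment from $R_az$ to $z$, restricted to the range of $\pi_a$. This matrix is within $\varepsilon$ of $\operatorname{diag}(\mu_a,0)$, where $\mu_a$ is the ratio $\delta_a^+/\delta_a$ for $g$. The ratio lies between two positive constants.

A vector $(1,\omega)$ with $\|\omega\|\le1$ is thus mapped to $(\mu_a+O(\varepsilon))(1,\omega^+)$, with $\|\omega^+\|=O(\varepsilon)$. This proves (a).

The map $\omega\mapsto\omega^+$ is $O(\varepsilon)$-Lipschitz. Both $\omega^+$ and the logarithm of the prefactor are Lipschitz in $(z,\omega)$. Hence

$$
\|\omega_{t+1}-\bar\omega_{t+1}\|\le\tfrac12\|\omega_t-\bar\omega_t\|+C\|z_t-\bar z_t\|,
$$

and summation proves (b). □

For $q\ne{}$Halt, let $Z_q\subset K\times Y_1$ be the convex set on which $(\xi,\zeta)$ is within $\varepsilon$ of $(\mathbf 1_q,0)$ and $|\delta_a|\le3/4$ for all $a$ watched by $q$. Here $\mathbf 1_q$ is the $q$-th unit vector. An admissible point of $Z_q$ is *in state $q$*.

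**Lemma C.2** (Passage through one state)**.** *Let $z_0,\dots,z_T$ be a piece of orbit in state $q$, with $z_{T+1}$ not in state $q$.*

*(a) The depth of $a$ changes by $(\rho(q,a)+O(\varepsilon))T+O(1)$, except that an index with negative velocity stays at depth $O(1)$ once it has arrived there.*

*(b) Some watched index $a$ has depth $O(1)$ at time $T$. Suppose that all other indices watched by $q$ or by $q\cdot a$ are deeper than a sufficiently large constant. Then, within five steps, the orbit is in state $q\cdot a$, or in $H\times Y_1$ if $q\cdot a={}$Halt. Meanwhile, all depths change by $O(1)$.*

*(c) If $\tau_i$ fixes $q$, the gap of pair $i$ changes by $O(1)$.*

*(d) There are $G$-invariant numbers $\tilde\rho(q,a)=\rho(q,a)+O(\varepsilon)$, defined for Flip states $q$ and depending only on $\Phi$, such that in these states the depth of $a$ changes by $\tilde\rho(q,a)T+O(1)$.*

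*Proof.* (a) This follows from Lemma C.1(a). An index with positive velocity is in the linear range of $\mathrm{sat}$ after $O(1)$ steps. An index with velocity $-1$ has $|\delta_a|>7/8$ from the step after it leaves that range.

(b) On $Z_q$, the $(\xi,\zeta)$-part of $g$ is constantly $(\mathbf 1_q,0)$. So the orbit can leave state $q$ only because a watched $|\delta_a|$ exceeds $3/4$. Put $q'=q\cdot a$. As long as $\xi_{q'}\le3/4$, the velocities and the other $\xi$-coordinates are unaffected, and $\mathrm{on}(|\delta_a|)=1$ from time $T+2$ on. Hence $\xi_{q'}>3/4$ at some first time $t\le T+3$.

If $q'\ne{}$Halt, then $\xi_{q'}$ is within $\varepsilon$ of $1$ at times $t+1$ and $t+2$, because $q$ is not a successor of $q'$. Consequently, $\xi_q$ is within $\varepsilon$ of $0$ at time $t+2$. No other state is triggered, since the indices that could trigger one are still deep.

(c) Let $\hat z=(\xi,\zeta,y)$. The $\hat z$-part of $\Phi$ is $\varepsilon$-Lipschitz on $Z_q$. So any two orbits $z_t,\bar z_t$ in $Z_q$ satisfy

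$$
\sum_t\|z_t-\bar z_t\|=O\Big(1+\sum_t\|\delta_t-\bar\delta_t\|\Big). \tag{10}
$$

Take $\bar z_t=\tau_iz_t$. The $\delta$-coordinates of the two orbits differ only in pair $i$. These coordinates either decay geometrically, or grow geometrically while staying below $3/4$. The right-hand side of (10) is therefore $O(1)$, and Lemma C.1(b) applies.

(d) On the part of $Z_q$ fixed by all $R_a$, the map $\Phi$ is a contraction. Let $z_q$ be its fixed point. By uniqueness, $q\mapsto z_q$ is equivariant. The contraction $\omega\mapsto\omega^+$ shows that $M_a(z_q)$ has a unique eigendirection in the cone. Denote its eigenvalue by $\exp(-\tilde\rho(q,a))$. These numbers are $G$-invariant.

In a Flip state, the only index with negative velocity is watched, so $\sum_t\|\delta_t\|=O(1)$. Apply (10) and Lemma C.1(b) with $\bar z_t=z_q$. □

### C.3. Correctness of the simulation

For $q={}$Flip$(i,\sigma,o)$, define

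$$
\alpha_o:=\frac{\tilde\rho(q,(i,\sigma))}{|\tilde\rho(q,(i,-\sigma))|}=2\cdot100^o\,(1+O(\varepsilon)),\qquad \Lambda:=\alpha_1/\alpha_0.
$$

By symmetry, $\alpha_o$ does not depend on $i$ or $\sigma$.

**Proposition C.3** (Simulation)**.** *Let $\varepsilon$ be small and $X$ large, both independently of $n$. Let $z$ be in state Raise$(0,s_0)$, and suppose that, up to errors of at most $10$:*

- *the memory indices and $*$ have depth $0$;*
- *the shallower index of each pair has depth $\eta X\Lambda^n/\alpha_0$;*
- *pair $i$ has gap $X\Lambda^{e_i}$.*

*If $\mathcal M$ halts on $n$, the orbit of $z$ reaches $H\times Y_1$. Otherwise, it stays in $K\times Y_1$ forever.*

*Proof.* We show by induction on $j$ that the orbit passes through the four states that implement step $j$ of the controller. Let $D_j$ be the duration of its Raise state, and let $X_j$ be the gap of pair $j\bmod3$ at the start of its Flip state. For $j=-3,-2,-1$, put $X_j=X\Lambda^{e_j}/\alpha_0$. Set

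$$
N_j=\max(X_{j-1},X_{j-2},X_{j-3}).
$$

**Gaps.** At the start of a flip, one index of the pair has depth $O(1)$. The flip ends when the other one does. By Lemma C.2(d), the new gap is $\alpha_oX_j+O(1)$. By Lemma C.2(b,c), the gap changes by only $O(1)$ in the eleven states before its next flip. Thus

$$
X_{j+3}=\alpha_{o(s_j)}X_j+O(1).
$$

The gaps grow geometrically, so the relative errors sum to $O(1/X)$. Uniformly in $j$ and $n$,

$$
X_j=X\,\alpha_0^{\lfloor j/3\rfloor}\Lambda^{e_j}\,\big(1+O(1/X)\big).
$$

In particular, $N_j$ is nondecreasing, $X_j\le300N_j$, and

$$
\iota_j=1\ \Rightarrow\ X_j\ge0.9N_j,\qquad \iota_j=0\ \Rightarrow\ X_j\le0.03N_j. \tag{11}
$$

**Durations.** Write $\approx$ for equality up to a factor $1+O(\varepsilon)$ and an additive $O(1)$. At the start of step $j$, the memory indices and $*$ have depth $O(1)$. The flip lasts $\approx X_j$. Following $*$ shows that Read and Reset together last $\approx D_j+X_j$.

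Between the end of its flip and its next Raise state, a pair has velocity $\eta$. Writing $S_j=D_j+X_j$, we get

$$
D_j\approx\eta\,(S_{j-3}+2S_{j-2}+2S_{j-1})\quad(j\ge3),\qquad D_j\approx\eta\Big(N_0+2\sum_{0\le i<j}S_i\Big)\quad(j<3).
$$

Since $5(1+6\eta)<6$, induction gives

$$
0.9\,\eta N_j\le D_j\le6\,\eta N_j. \tag{12}
$$

**The race in the Read state.** At its start, the depths are as follows, up to $O(\varepsilon N_j+1)$.

| Index | Depth |
|---|---|
| $(s_j,0)$ | $8\eta X_j$ |
| $(s_j,1)$ | $D_j/4+4\eta X_j$ |
| other memory indices | $D_j/2+4\eta X_j$ or $D_j/2+8\eta X_j$ |
| $*$ | $D_j+X_j$ |

We apply (11) and (12). If $\iota_j=1$, then $4\eta X_j\ge3.6\eta N_j$, while $D_j/4\le1.5\eta N_j$. If $\iota_j=0$, then $4\eta X_j\le0.12\eta N_j$, while $D_j/4\ge0.225\eta N_j$.

In both cases, $(s_j,\iota_j)$ is the shallowest memory index, by a margin of at least $0.1\eta N_j$. This exceeds all errors, including those made during the race. So the correct successor is selected. The index $*$ is deeper than every memory index by at least $D_j/2$. Hence all memory indices are back at depth $O(1)$ when Reset ends.

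**Transitions.** At each of the four transitions, the indices that Lemma C.2(b) requires to be deep have depth at least a positive constant times $\min(X_j,N_j)$, and thus at least a positive constant times $X$. The lemma therefore applies for large $X$, which closes the induction. □

### C.4. Proof of Theorem 4.1

Fix a rational input at which $f$ is nonzero. Apply Theorem B.1 to $g,K,H,G$, with $k=2$ and $\varepsilon$ as above, and put $\Phi=\chi^{-1}\Psi^P\chi$.

The numbers $\alpha_0$ and $\alpha_1$ are computable. Indeed, for a Flip state $q$, the matrix $D\Phi(z_q)$ is $\varepsilon$-close to a diagonal matrix with entries $0$ and $\exp(-\rho(q,a))\ne1$. So $\chi(z_q)$ is an isolated fixed point of the computable map $\Psi^P$, and is therefore computable. The numbers $\exp(-\tilde\rho(q,a))$ are eigenvalues of the computable Jacobian at that point.

Fix a large integer $X$. Given $n$, we can thus compute a point $x_n=(\mathbf 1_{\mathrm{Raise}(0,s_0)},\delta,0)$ whose $\delta_a\le1$ are powers of two, with depths within $1$ of those required in Proposition C.3.

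The group acts by signed permutations on $\mathbb R^d$ and by permutations on the nodes. Hence $\chi(\cdot,0)$ can be approximated by an equivariant affine map $\tilde\chi$ with rational coefficients. Then $\chi^{-1}\tilde\chi(x)=(x,0)+E(x)$, where $E$ is affine, equivariant, and as small as we wish. By equivariance, $\|\pi_aE(x)\|$ is at most a small multiple of $|\delta_a|$.

It follows that $\chi^{-1}\tilde\chi(x_n)$ satisfies the hypotheses of Proposition C.3 for every $n$. So does the $\chi$-preimage of every point in the ball $\mathcal U_n$ with center $\tilde\chi(x_n)$ and radius $c\min_a\delta_a$, for a small rational constant $c>0$.

If $\mathcal M$ halts on $n$, every orbit from $\mathcal U_n$ reaches $\chi(H\times Y_1)$ and converges. Otherwise, every such orbit returns to the compact set $\chi(K\times Y_1)$ every $P$ steps. This set contains no fixed point of $\Psi$, so the orbit does not converge. □

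## D. A Persistence Theorem from Dynamical Systems Theory

Corollary 3.2 uses the following special case of the persistence of normally hyperbolic manifolds. See Hirsch et al. (1977), and Bates et al. (2008) for non-invertible maps of Banach spaces.

**Theorem D.1** (Persistence of an attracting manifold)**.** *Let $\mathcal N$ be a smooth compact submanifold without boundary of a Hilbert space. Let $\pi$ be the retraction of a small tubular neighborhood onto $\mathcal N$, and let $\psi$ be a smooth diffeomorphism of $\mathcal N$. Every smooth map sufficiently $C^1$-close to $\psi\circ\pi$ on this neighborhood has an attracting invariant $C^1$ manifold. This manifold converges to $\mathcal N$ in $C^1$ as the perturbation tends to zero.*

In our application, the required closeness does not depend on the dimension of $Y$. To see this, regard $Y$ as a subspace of $\ell^2$, and extend $\chi^{-1}\Psi^P\chi$ to $\mathbb R^d\times\ell^2$ by first projecting orthogonally onto $\mathbb R^d\times Y$.
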